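# Regularization of convex bodies by alternating cuts and convex hulls

Claude

*Autonomous unpublished manuscript*

**Abstract**

We show that $\varepsilon n$ operations, each a cut by a half-space or a convex hull with one point, transform any convex body of $\mathbb R^n$ into a body within a factor $C(\varepsilon)$ of an ellipsoid. It suffices to alternate $(1+o(1))\log n/\log\log n$ times between the two kinds of operations. For the simplex this is also necessary, even if polynomially many operations are allowed. More generally, with $r$ rounds of at most $N$ operations each, where $N\ge n^2$, the best distance that can be guaranteed is $\max\{1,n^{1/(2r)}/\sqrt{\log N}\}$, up to absolute constants.

## 1 Introduction

This paper studies how close to an ellipsoid a convex body can be brought by elementary steps. An *operation* on a convex body $K\subset\mathbb R^n$ is one of the transformations
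$$K\mapsto K\cap H,\qquad K\mapsto \operatorname{conv}(K\cup\{x\}),$$
where $H$ is a closed half-space meeting the interior of $K$ and $x$ is a point. A *round* is a finite, possibly empty, string of operations of the same kind. Its *size* is the number of these operations.

We write $\langle\cdot,\cdot\rangle$ and $|\cdot|$ for the Euclidean scalar product and norm, $D$ for the Euclidean unit ball, and $g$ for a standard Gaussian vector, in any dimension. The polar of $A$ is $A^\circ$, and $h_A(z)=\sup_{x\in A}\langle z,x\rangle$. The letters $c,C$ denote positive absolute constants. The distance from $K$ to the ellipsoids is
$$d(K)=\inf\{d:\ \mathcal E\subset K-x\subset d\,\mathcal E\},$$
where $x$ ranges over points and $\mathcal E$ over centered ellipsoids. No symmetry of $K$ is assumed.

Milman and Pajor [M-P2] proved that two random rounds of size proportional to $\varepsilon n$ bring any convex body, in a suitable position, close to a fixed pattern. This pattern is the convex hull of $D$ and of about $\varepsilon n$ vectors of length of order $\sqrt n$. It is Euclidean in most dimensions, but its distance to the ellipsoids is still of order $\sqrt n$. Symmetrizations do lead to an isomorphic ball after a number of steps proportional to $n$ ([Kl], [K-M]), but each of them reshapes the whole body. It is natural to ask whether few cuts and points can also lead to the ball, and if so, what prevents two rounds from doing it. We answer both questions.

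**Theorem A.** *For every $0<\varepsilon<1$ there is $C(\varepsilon)$ such that every convex body of $\mathbb R^n$ can be transformed into a body $K'$ with $d(K')\le C(\varepsilon)$ by at most $\varepsilon n$ operations, arranged in at most*
$$(1+o(1))\frac{\log n}{\log\log n}$$
*rounds.*

*Conversely, fix $A\ge1$. If at most $n^A$ operations transform a simplex into a body $K'$ with $d(K')\le A$, then they form at least $(1-o(1))\log n/\log\log n$ rounds, and their number is at least $c(A)n-1$.*

The number of rounds comes from a general law.

**Theorem B.** *Let $n\ge2$, $r\ge1$ and $N_1,\dots,N_r\ge n^2$, and put*
$$\Delta=\max\Big\{1,\ \Big(\frac{n}{\log N_1\cdots\log N_r}\Big)^{1/(2r)}\Big\}.$$
*Every convex body of $\mathbb R^n$ can be transformed, in $r$ rounds of sizes at most $N_1,\dots,N_r$, into a body $K'$ with $d(K')\le C\Delta$. Every body $K'$ obtained from a simplex in $r$ such rounds satisfies $d(K')\ge c\Delta$.*

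The constants do not depend on $r$. For example, for fixed $r$ and large $n$, a bounded distance can be reached in $r$ rounds of size $\exp(Cn^{1/r})$, and for the simplex the power $n^{1/r}$ cannot be improved.

The main point is the lower bound, which is the inequality
$$n\le\prod_{j=1}^r\big(C\,d(K')^2\log N_j\big).$$
For $r=1$ this is the classical fact that a polytope with few vertices or few facets is far from the ball ([F-L-M]; see [B-F], [C-P], [Gl] for sharper forms). For $r\ge2$, counting vertices or facets no longer works, since two small rounds can create exponentially many of both. Nor can one use only that $K'$ is a projection of a polytope with few facets, since isomorphic balls of this kind exist ([Ka], [B-N]). The order of the operations has to enter the proof.

In Section 3 we remove the rounds one at a time, starting from the last, and show that each removal multiplies a certain Gaussian defect by at most $Cd^2\log N_j$. This scheme, and the form of the answer, recall lower bounds for circuits of small depth [H]. The tools, however, are geometric.

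The upper bounds are proved in Section 4. They use the quotient of a subspace theorem and Kashin's theorem, together with the idea, familiar from Ben-Tal and Nemirovski [B-N], of recording norms of blocks of coordinates in auxiliary variables. Here no extra dimensions are available, so the auxiliary coordinates of one round must themselves be made Euclidean in the next.

Section 5 treats a prescribed number of rounds with only $\varepsilon n$ operations. It also gives a random sequence of operations, independent of the body, which leads from $M$-position to $D$ itself.

## 2 Preliminaries

A *section* of $K$ is its intersection with an affine subspace meeting its interior. A *projection* is its image under an affine map. For $0\le k<n$, let $q_k(K)$ be the infimum of $d(L)$ over all $(n-k)$-dimensional projections $L$ of sections of $K$. Thus $q_0(K)=d(K)$.

The quotient of a subspace theorem states that for every $\varepsilon>0$ and every convex body $K\subset\mathbb R^n$,
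$$q_k(K)\le C(\varepsilon)\quad\text{for some } k\le\varepsilon n. \tag{1}$$
It is due to Milman [M] for symmetric bodies, and to Milman and Pajor [M-P1] and Rudelson [Ru] in general.

By Kashin's theorem [Ka], for every $\ell$ there are $v_1,\dots,v_{2\ell}\in\mathbb R^\ell$ such that
$$c|t|\le\sum_{i=1}^{2\ell}|\langle t,v_i\rangle|\le|t|\qquad(t\in\mathbb R^\ell). \tag{2}$$

Let $a,h,b$ be positive integers with $b\le ah$. Split the coordinates of $\mathbb R^b$ into at most $h$ non-empty groups of size at most $a$. In the unit sphere of each group take a $\frac12$-net with at most $5^a$ elements, and let $\Theta$ be the union of these nets. Then $\#\Theta\le\min(h,b)\,5^a$, and $\nu=h_\Theta$ satisfies
$$\nu(x)\le|x|\le2\sqrt h\,\nu(x)\qquad(x\in\mathbb R^b). \tag{3}$$

We use Gaussian concentration in the following form: a 1-Lipschitz function of $g$ exceeds its mean, or its median, by more than $t$ with probability at most $e^{-t^2/2}$.

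Let $\tau(k)$ be the least positive integer with $\tau(k)!\ge k$. By Stirling's formula, $\tau(k)=(1+o(1))\log k/\log\log k$.

Our first lemma says that taking a section before a round of cuts, or a projection before a round of points, costs nothing. Let $L\subset\mathbb R^m$ and $Q\subset\mathbb R^n$ be convex bodies, $0\le m\le n$. We say that $Q$ is *cut from $L$ by $N$ half-spaces*, respectively *spanned over $L$ by $N$ points*, if $Q$ is affinely equivalent to
$$(L\times\mathbb R^{n-m})\cap H_1\cap\dots\cap H_N,\quad\text{respectively}\quad \operatorname{conv}(L\times\{0\},x_1,\dots,x_N).$$
A *chain* of sizes $N_1,\dots,N_r$ is a sequence of convex bodies $K_0,\dots,K_r$ of $\mathbb R^n$ in which each $K_j$ is either cut from a section of $K_{j-1}$ by $N_j$ half-spaces, or spanned over a projection of $K_{j-1}$ by $N_j$ points.

**Lemma 1** *If $K_0,\dots,K_r$ is a chain, then $K_0$ can be transformed, in $r$ rounds of the same sizes, into a body $K'$ with $d(K')\le2d(K_r)$.*

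**Proof:** Let $\mathcal R_j$ be the set of bodies affinely equivalent to one obtainable from $K_0$ in $j$ rounds of sizes $N_1,\dots,N_j$. Operations commute with invertible affine maps. We prove by induction that $K_j$ lies in the Hausdorff closure of $\mathcal R_j$. This suffices, since $d$ is continuous.

Let $K^{(i)}\in\mathcal R_{j-1}$ tend to $K_{j-1}$. We may assume that $K_j$ has one of the two displayed forms, where $L$ is the section of $K_{j-1}$ by $\mathbb R^m\times\{0\}$ or its coordinate projection.

In the case of a projection, the images of $K^{(i)}$ under $(x,w)\mapsto(x,w/i)$ tend to $L\times\{0\}$. Their convex hulls with the given points tend to $K_j$.

In the case of a section, after translations we may assume that $0$ is interior to both $K_{j-1}$ and $K_j$. The image of $K^{(i)}$ under $(x,w)\mapsto(x,iw)$ has gauge $\|(x,w/i)\|_{K^{(i)}}$. This tends to $\|x\|_L$ uniformly on bounded sets. The gauge of an intersection is the maximum of the gauges, so the intersections of these images with the given half-spaces tend to $K_j$. $\square$

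## 3 Removing one round

Call a closed convex set $T=-T$ of a Euclidean space *$m$-thick* if
$$\mathbb E\operatorname{dist}(g,T)^2\le m.$$
A subspace of codimension $m$ is an example. The next lemma shows that thick sets meet faces of polyhedra much as such subspaces do. A polyhedron counts as one of its own faces.

**Lemma 2** *Let $T\subset\mathbb R^p$ be $m$-thick, let $\rho>0$, and let $Z$ be a convex polyhedron with $0\in Z$ and $Z\cap T\subset\rho D$. Then $T$ meets a face of $Z$ of dimension at most $8\rho^2+4m$.*

**Proof:** Fix $\delta>0$. For $\theta\in\mathbb R^p$ put
$$\varphi(\theta)=\mathbb E\sup_{x\in T}\Big(\langle\theta,x\rangle-\frac{|x-g|^2}2\Big)+\frac\delta2|\theta|^2=\frac{1+\delta}2|\theta|^2-\frac12\,\mathbb E\operatorname{dist}(\theta+g,T)^2 .$$
The first expression shows that $\varphi$ is strongly convex, and the second that it is smooth. The supremum is attained at the point $X_\theta$ of $T$ nearest to $\theta+g$. Differentiation and Gaussian integration by parts give
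$$\nabla\varphi(\theta)=\mathbb EX_\theta+\delta\theta,\qquad\nabla^2\varphi(\theta)=\mathbb E\,X_\theta\otimes g+\delta\,\mathrm{Id}.$$
The map $\nabla\varphi$ is a diffeomorphism of $\mathbb R^p$, and the Legendre transform $\psi$ of $\varphi$ is smooth. At $z=\nabla\varphi(\theta)$,
$$2\psi(z)=\mathbb E|X_\theta-g|^2+\delta|\theta|^2,\qquad\nabla^2\psi(z)=\big(\nabla^2\varphi(\theta)\big)^{-1}.$$
By symmetry $\nabla\varphi(0)=0$, so $2\psi(0)\le m$.

Let $z_\delta=\nabla\varphi(\theta)$ maximize $|z|^2-\psi(z)$ on $Z\cap2\rho D$. Comparison with $z=0$ gives
$$\mathbb E|X_\theta-g|^2+\delta|\theta|^2\le2|z_\delta|^2+m. \tag{4}$$
Since $\mathbb EX_\theta\in T$, it follows that
$$\operatorname{dist}(z_\delta,T)^2\le\delta^2|\theta|^2\le\delta(8\rho^2+m).$$
Hence, along a sequence $\delta\to0$, the points $z_\delta$ lie in the relative interior of one face $\Phi$ of $Z$ and converge to a point of $\Phi\cap T$. The limit has norm at most $\rho$, so eventually $|z_\delta|<2\rho$.

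For such $\delta$, the second order condition for a maximum gives $\nabla^2\psi(z_\delta)\ge2\,\mathrm{Id}$ on the directions of $\Phi$. So $\nabla^2\psi(z_\delta)$ has at least $\dim\Phi$ eigenvalues $\ge2$. Consequently the symmetric matrix $\mathbb E\,X_\theta\otimes g$ has at least $\dim\Phi$ eigenvalues $\le\frac12$. By Bessel's inequality and (4),
$$\tfrac14\dim\Phi\le\|\mathbb E\,(X_\theta-g)\otimes g\|_{HS}^2\le\mathbb E|X_\theta-g|^2\le2|z_\delta|^2+m .$$
Letting $\delta\to0$ completes the proof. $\square$

**Remark:** When $Z$ is a cube, this is a partial colouring lemma of the kind proved in [Gl], [Gi], [Ro]. The distance from a Gaussian vector is used as the hypothesis of such a lemma in [R-R]. We need a statement that involves neither the shape of $Z$ nor the ambient dimension.

We now define the defect that will be followed through the rounds. Let $m\ge1$. A set $X$ in a Euclidean space $\mathcal H$ is *$m$-full* if there are a linear isometric embedding $J:\mathcal H\to\mathbb R^p$ and an $m$-thick set $T\subset\mathbb R^p$ such that
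$$Jz\in T\quad\Longrightarrow\quad|z|\le\sqrt m+h_X(z). \tag{5}$$
An $m$-full set is non-empty, and it is $m'$-full for all $m'\ge m$. We write $\operatorname{cone}(P)$ for the set of non-negative combinations of the elements of $P$.

**Lemma 3** *Let $Y\subset\mathcal H$ be $m$-full and let $N\ge2$. Let $P\subset\mathcal H$ have at most $N$ elements, with $\langle p,y\rangle\ge0$ for all $p\in P$ and $y\in Y$. Put*
$$\Lambda=\{p\in\operatorname{cone}(P):\ h_Y(p)\le1\}.$$
*Then, for $s=C\sqrt{m\log N}$, there is a $4s^2$-thick set $S\subset\mathcal H$ on which $h_\Lambda\le s$.*

**Proof:** We first claim that for every $p\in\Lambda$ and every $v\in\mathcal H$ there is $p'$, in the span of at most $37m$ elements of $P$, such that
$$|p-p'|\le2,\qquad\langle v,p'\rangle=\langle v,p\rangle. \tag{6}$$

Let $J,T$ be given by (5) for $Y$. Consider the polyhedron
$$Z=\{\sqrt m\,(p-p'):\ p'\in\operatorname{cone}(P),\ \langle v,p'\rangle=\langle v,p\rangle\}.$$
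It contains $0$. Since $p'$ is non-negative on $Y$, we have $h_Y\le\sqrt m$ on $Z$. By (5), $JZ\cap T\subset2\sqrt m\,D$. Lemma 2, applied to $JZ$, gives a point $\sqrt m\,(p-p')$ of norm at most $2\sqrt m$ in a face of $Z$ of dimension at most $36m$.

Only one equation was imposed on $p'$. Therefore the face of $\operatorname{cone}(P)$ having $p'$ in its relative interior has dimension at most $36m+1\le37m$. This face is generated by the elements of $P$ that it contains, and the claim follows.

Let $B=\Lambda-\Lambda$, a symmetric convex set containing $\Lambda$. Given $p_1,p_2\in\Lambda$ with $|p_1-p_2|\le1$, apply (6) to both with $v=g$. Then $\langle g,p_1-p_2\rangle=\langle g,p_1'-p_2'\rangle$ and $|p_1'-p_2'|\le5$. Hence
$$h_{B\cap D}(g)\le5\max_F|\mathrm{Proj}_F\,g|,$$
where $F$ runs over the non-zero subspaces spanned by at most $74m$ elements of $P$. There are at most $N^{74m}$ of them. By concentration and a union bound, $h_{B\cap D}(g)\le s$ with probability at least $\frac12$, provided $C$ is large enough. We may also assume $s\ge2$.

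Put $S=sB^\circ$, so that $h_\Lambda\le s$ on $S$. Since $(B\cap D)^\circ\subset B^\circ+D$, the median of $\operatorname{dist}(g,S)$ is at most $s$. Concentration gives $\mathbb E\operatorname{dist}(g,S)^2\le(s+\sqrt2)^2\le4s^2$. $\square$

We can now prove the main inequality, in a form that also covers projections of sections.

**Theorem 4** *Let $N_1,\dots,N_r\ge2$. Let $K_1$ be an $n$-dimensional polytope with at most $N_1$ vertices or at most $N_1$ facets. For $2\le j\le r$, let $K_j$ be obtained from $K_{j-1}$ by a round of size at most $N_j$. Then, for $0\le k<n$,*
$$n\le(k+1)\prod_{j=1}^r\big(C\,q_k(K_r)^2\log N_j\big).$$

**Proof:** Let $L$ be an $(n-k)$-dimensional projection of a section of $K_r$, and put $d=d(L)$. After an affine change of coordinates, $0$ is interior to $K_r$, and there are subspaces $V\subset E$ such that $L=\mathrm{Proj}_V(K_r\cap E)$ and $D\cap V\subset L\subset dD$.

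Let $\mathcal K_j\subset\mathbb R^{n+1}$ be the cone over $\{1\}\times K_j$. The dual of a polyhedral cone $\mathcal K$ is $\mathcal K^*=\{\eta:\langle\xi,\eta\rangle\ge0\text{ for all }\xi\in\mathcal K\}$. Say that $\mathcal K$ has *property $\mathcal P(m)$* if there are $m$-full sets $X\subset\mathcal K$ and $Y\subset\mathcal K^*$ with
$$\langle\xi,\eta\rangle\le2d\qquad(\xi\in X,\ \eta\in Y). \tag{7}$$
This property holds for $\mathcal K$ if and only if it holds for $\mathcal K^*$.

*The cone $\mathcal K_r$ has property $\mathcal P(k+1)$.* Let $X$ consist of the points $(1,x)$ with $x\in K_r\cap E$ and $|\mathrm{Proj}_Vx|\le1$. For $y\in D\cap V$ we have $\langle y,\cdot\rangle\ge-d$ on $K_r\cap E$. By the Hahn–Banach theorem there is $\tilde y\in y+E^\perp$ with $\langle\tilde y,\cdot\rangle\ge-d$ on $K_r$. Let $Y$ consist of the points $(d,\tilde y)$. Then (7) holds. On the $(k+1)$-thick subspace $\{0\}\times V$ we have $h_X(z)=h_Y(z)=|z|$, which gives (5).

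*Let $\mathcal K=\mathcal K'+\operatorname{cone}(P)$, where $\mathcal K'$ is a polyhedral cone, $\#P\le N$ and $N\ge2$. If $\mathcal K$ has property $\mathcal P(m)$, then $\mathcal K'$ has property $\mathcal P(Cd^2m\log N)$.* Write each $\xi\in X$ as $\xi'+p$, with $\xi'\in\mathcal K'$ and $p\in\operatorname{cone}(P)$. Let $X'$ be the set of the points $\xi'$.

Every $\eta\in Y$ is non-negative on $\mathcal K'$ and on $P$. By (7), both $\langle\xi',\eta\rangle$ and $\langle p,\eta\rangle$ therefore lie in $[0,2d]$. So the pair $X',Y$ satisfies (7), and $X\subset X'+2d\Lambda$, with $\Lambda$ as in Lemma 3.

Let $S,s$ be given by that lemma, and let $J,T$ be given by (5) for $X$. Put
$$J'z=\frac1{\sqrt2}(Jz,z),\qquad T'=T\times S.$$
Then $J'$ is an isometric embedding and $T'$ is $(m+4s^2)$-thick. If $J'z\in T'$, then
$$|z|\le\sqrt{2m}+h_X(z)\le\sqrt{2m}+2\sqrt2\,ds+h_{X'}(z).$$
Thus $X'$ is $4(m+4d^2s^2)$-full. So is $Y$, and the assertion follows.

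We apply this to the rounds in reverse order. If round $j\ge2$ adds points, then $\mathcal K_j=\mathcal K_{j-1}+\operatorname{cone}(P)$ with $\#P\le N_j$. If it consists of cuts, the same relation holds between $\mathcal K_j^*$ and $\mathcal K_{j-1}^*$. Finally, one of $\mathcal K_1,\mathcal K_1^*$ equals $\{0\}+\operatorname{cone}(P)$ with $\#P\le N_1$. After $r$ steps we find that the set $\{0\}\subset\mathbb R^{n+1}$ is $m$-full, with
$$m=(k+1)\prod_{j=1}^r(Cd^2\log N_j).$$

For the corresponding $J,T$, the subspace $Z=J\mathbb R^{n+1}$ satisfies $Z\cap T\subset\sqrt m\,D$. Its only non-empty face is $Z$ itself. Lemma 2 gives $n+1\le12m$, which proves the theorem. $\square$

**Remark:** A simplex has $n+1$ vertices and $n+1$ facets. After a first round of size $N_1$, of either kind, it has at most $N_1+n+1$ vertices or at most $N_1+n+1$ facets. Theorem 4 therefore applies to $r$ rounds performed on a simplex, with $N_1+n+1$ in place of $N_1$.

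In particular, after two rounds of polynomial size, $q_k$ can be bounded only if $k+1$ is at least of order $n/\log^2n$. So for the simplex, a non-Euclidean part of nearly proportional dimension, as in the patterns of [M-P2], cannot be avoided in two such rounds.

## 4 Regularization of convex bodies

We first describe the Euclidean norm with few inequalities and few auxiliary variables.

**Lemma 5** *Let $a,h,\ell,m$ be positive integers with $m\le\ell ah$. There are a cone $\Gamma\subset\mathbb R^m\times\mathbb R^{3\ell}$, defined by at most $\ell(h5^a+4)$ linear inequalities, and a linear form $\sigma$ on $\mathbb R^{3\ell}$, with the following properties, where $C_0\ge2$ is an absolute constant.*

*1) For every $y\in\mathbb R^m$ there is $u$ with $(y,u)\in\Gamma$ and $\sigma(u)\le|y|$.*

*2) If $(y,u)\in\Gamma$, then $|y|\le C_0\sqrt h\,\sigma(u)$ and $|u|\le C_0\,\sigma(u)$.*

*3) $\Gamma$ has an interior point of the form $(0,u)$.*

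**Proof:** Split $y$ into at most $\ell$ blocks $y_i$ of size at most $ah$. Write $u=(t,s)\in\mathbb R^\ell\times\mathbb R^{2\ell}$. With the notation of (2) and (3), define $\Gamma$ by
$$\nu(y_i)\le t_i\ \text{ for each block},\qquad|\langle t,v_i\rangle|\le s_i\ \text{ for } i\le2\ell,$$
and put $\sigma(u)=\sum s_i$. For 1), take equality in all these conditions, with any unused $t_i$ equal to zero. For 2), note that $|y|\le2\sqrt h\,|t|$, $c|t|\le\sigma(u)$ and $|s|\le\sigma(u)$. For 3), take all $t_i=1$ and all $s_i$ large. $\square$

We shall attach nearly Euclidean pieces one after another. To avoid losing a constant factor each time, we keep one coordinate that records the norm of the part already built. For a convex body $L$ with $0$ in its interior, let
$$\operatorname{Pyr}(L)=\{(x,z):\ \|x\|_L\le z\le1\}$$
be the pyramid over $L$. If $L$ is a point, this is a segment, and we put $d(L)=1$. The polar of $\operatorname{Pyr}(L)$ with respect to $(0,z_0)$, where $0<z_0<1$, is
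$$\{(y,w):\ -z_0w\le1,\ \ h_L(y)+(1-z_0)w\le1\}.$$
It is affinely equivalent to $\operatorname{Pyr}(L^\circ)$.

**Lemma 6** *Let $a,h,j,f$ be positive integers with $h\ge14$ and $ah<f<n$, and let $d\ge C_0\sqrt h$. Let $L\subset\mathbb R^{n-f-1}$ be a convex body with $D\subset L\subset dD$. Put $N=4f5^a+j+2$.*

*1) Some convex body of $\mathbb R^n$, cut from $\operatorname{Pyr}(L)$ by at most $N$ half-spaces, has a projection $\operatorname{Pyr}(L')$.*

*2) Some convex body of $\mathbb R^n$, spanned over $\operatorname{Pyr}(L)$ by at most $N$ points, has a section affinely equivalent to $\operatorname{Pyr}(L')$.*

*In each case $\operatorname{Pyr}(L')$ has codimension at most $7f/(ah)$, and*
$$D\subset L'\subset\frac d{\cos(\pi/(4j))}\,D.$$

**Proof:** 1) Let $\ell=\lceil f/(ah)\rceil$. Then $\ell\le2f/(ah)$ and $3\ell+1\le7f/(ah)\le f/2$. Apply Lemma 5 with $m=f-3\ell-1$, and put $\alpha_i=i\pi/(2j)$. Let $Q\subset\mathbb R^n$ be the set of $(x,z,y,u,z')$ such that
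$$(x,z)\in\operatorname{Pyr}(L),\qquad(y,u)\in\Gamma,\qquad z\cos\alpha_i+\sigma(u)\sin\alpha_i\le z'\le1\quad(0\le i\le j).$$
This set is bounded and has an interior point $o$ with $x=0$ and $y=0$. It is cut from $\operatorname{Pyr}(L)$ by at most $\ell(h5^a+4)+j+2\le N$ half-spaces.

Let $G(y)=\min\{\sigma(u):(y,u)\in\Gamma\}$. This is a convex gauge with $|y|/d\le G(y)\le|y|$. The projection of $Q$ onto the coordinates $(x,y,z')$ has codimension $3\ell+1$. It equals $\operatorname{Pyr}(L')$, where
$$\|(x,y)\|_{L'}=\max_{0\le i\le j}\big(\|x\|_L\cos\alpha_i+G(y)\sin\alpha_i\big).$$
The ratio of this maximum to $(\|x\|_L^2+G(y)^2)^{1/2}$ lies between $\cos(\pi/(4j))$ and $1$. This gives the inclusions.

2) The body $dL^\circ$ also lies between $D$ and $dD$. Apply 1) to it, obtaining $Q$, $o$ and a projection $\operatorname{Pyr}(M)$. Take the polar of $Q$ with respect to $o$. The half-spaces become points, and the projection becomes a section.

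The point $o$ projects to an interior point on the axis of each of the two pyramids. Hence the polar of $Q$ is spanned over $\operatorname{Pyr}(L)$, and it has a section affinely equivalent to $\operatorname{Pyr}(M^\circ)$. Take $L'=\big(d/\cos(\pi/(4j))\big)M^\circ$. $\square$

**Lemma 7** *Let $h\ge14$ and $a_1,\dots,a_r,k$ be positive integers with $\prod_{j\le r}(a_jh/7)\ge k$. Suppose that a convex body $K\subset\mathbb R^n$ has a projection $L$ of codimension $k$. Then there is a chain of at most $\min(r,1+\log_2k)$ steps from $K$ to a body $K'$ with*
$$d(K')\le C\max\big(d(L),\sqrt h\big).$$
*Its $j$-th step has size at most $4k_j5^{a_j}+j+3$, where $k_j=k\prod_{i<j}7/(a_ih)$.*

**Proof:** Let $d=\max(d(L),C_0\sqrt h)$, and take an affine copy $L_0$ of $L$ with $D\subset L_0\subset dD$. At the start of step $j$ we have a pyramid $\operatorname{Pyr}(L_{j-1})$ of some codimension $f\le k_j$. For $j=1$ we have $f=k-1$.

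If $f>a_jh$, apply Lemma 6 with $a=a_j$, using part 2) for odd $j$ and part 1) for even $j$. We obtain a body $K_j$ and a pyramid $\operatorname{Pyr}(L_j)$ of codimension at most $k_{j+1}$. This pyramid is a section of $K_j$ for odd $j$ and a projection for even $j$, as the next step of a chain requires. The body $K_1$ is spanned over $L$ with one additional point, the apex of $\operatorname{Pyr}(L_0)$. Since $\prod_j\cos(\pi/(4j))>0$, we have $D\subset L_j\subset CdD$ for all $j$.

If $f\le a_jh$, step $j$ is the last one. Let $\Pi$ be a translate of $\operatorname{Pyr}(L_{j-1})$ with $cD\subset\Pi\subset CdD$. Take $\Theta$ and $\nu$ on $\mathbb R^f$ as in (3). According as $j$ is even or odd, put
$$K_j=\Pi\times\{\nu\le1\}\qquad\text{or}\qquad K_j=\operatorname{conv}\big(\Pi\times\{0\},\ \{0\}\times2\sqrt h\,\Theta\big).$$
If $f=0$, put $K_j=\Pi$. In all cases $d(K_j)\le Cd$, and the step has size at most $f5^{a_j}+1$.

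The process stops by step $r$, because $k_r\le a_rh/7$. It also stops by step $1+\log_2k$, because $k_j\le2^{1-j}k$. $\square$

The next theorem shows that any Euclidean quotient of a subspace can be completed to full dimension, at a cost proportional to its codimension.

**Theorem 8** *Let $K\subset\mathbb R^n$ be a convex body and let $1\le k<n$. Then at most $Ck$ operations, in at most $\tau(k)+1$ rounds, transform $K$ into a body $K'$ with $d(K')\le C\,q_k(K)$.*

**Proof:** Let $L$ be an $(n-k)$-dimensional projection of a section $K\cap E$, with $d(L)\le2q_k(K)$. The product of $K\cap E$ with a simplex of dimension $\operatorname{codim}E$ is cut from $K\cap E$ by at most $k+1$ half-spaces. It has $L$ as a projection.

Apply Lemma 7 to this product, with $h=14$, $a_j=j$ and $r=\tau(k)$. The total size of the resulting chain is at most
$$k+1+\sum_{j\le1+\log_2k}\Big(\frac{4k\,5^j}{2^{j-1}(j-1)!}+j+3\Big)\le Ck.$$
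Lemma 1 concludes the proof. $\square$

**Proof of Theorem A:** The first assertion follows from Theorem 8 and from (1), used with $\varepsilon/C$ in place of $\varepsilon$. If (1) gives $k=0$, no operation is needed.

For the converse, suppose that $k\le n^A$ operations are used, in $r$ rounds. Theorem 4 and the remark after it give $n\le(C(A)\log n)^r$. This is the stated bound on $r$.

To bound $k$, observe that the cone over $K'$ is a linear image of a cone $\{\lambda\in\mathbb R_+^{n+1+k}:M\lambda=0\}$, where $M$ has at most $k$ rows. Indeed, a new point adds one variable, and a cut adds one slack variable and one equation. An extreme ray of this cone is determined by its support, which has at most $k+1$ elements. So $K'$ has at most $\big(e(n+1+k)/(k+1)\big)^{k+1}$ vertices. The case $r=1$ of Theorem 4 gives
$$\frac n{k+1}\le CA^2\log\Big(e+\frac{en}{k+1}\Big),$$
and therefore $k+1\ge c(A)n$. $\square$

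**Proof of Theorem B:** The lower bound follows from Theorem 4 and the remark after it, since $N_1+n+1\le2N_1$.

For the upper bound we may assume $n\ge50$, since $d(K)\le n$ by John's theorem. Put
$$a_j=\Big\lfloor\log_5\frac{N_j}{10n}\Big\rfloor,\qquad h=\max\Big\{14,\ \Big\lceil7\Big(\frac n{a_1\cdots a_r}\Big)^{1/r}\Big\rceil\Big\}.$$
Then $a_j\ge\max(1,c\log N_j)$, and so $h\le C\Delta^2$. Apply Lemma 7 with $k=n$, the projection $L$ being a point. The $j$-th step has size at most $0.4N_j+\log_2n+4\le N_j$. Lemma 1 concludes the proof. $\square$

## 5 Applications

The exponent $1/(2r)$ of Theorem B is already attained with $\varepsilon n$ operations. To see this we use two further known results. Write $w(K)=\mathbb E\,h_K(g)$.

The low $M^*$-estimate [P-T], applied to $K-K$, gives for a convex body $K\ni0$ and $1\le k<n$ a subspace $E$ of codimension $k$ with $K\cap E\subset Cw(K)k^{-1/2}D$. Bizeul and Klartag [B-K, Corollary 1.7] proved that an isotropic convex body of $\mathbb R^n$, $n\ge2$, satisfies $w(K)w(K^\circ)\le Cn\log^3n$.

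**Corollary 9** *Let $0<\varepsilon<1$ and $n,r\ge2$. Every convex body of $\mathbb R^n$ can be transformed, by at most $\varepsilon n$ operations in $r$ rounds, into a body $K'$ with*
$$d(K')\le C(\varepsilon)\,n^{1/(2r)}\log^3n.$$
*Every body obtained from a simplex in this way satisfies $d(K')\ge c\,n^{1/(2r)}/\sqrt{\log n}$.*

**Proof:** The second assertion is contained in Theorem B. For the first, we may assume that $K$ is isotropic and that $n$ is large in terms of $\varepsilon$. Put
$$h=\lceil14n^{1/r}\rceil,\qquad k'=\lfloor c\varepsilon n\rfloor,\qquad k''=\min\big(k',\lfloor n^{1-1/r}\rfloor\big),$$
with $c$ small. Then $k'\ge h$.

Apply the low $M^*$-estimate to $K$, obtaining $E$ of codimension $k'$. Apply it again, inside $E$, to the polar $\mathrm{Proj}_EK^\circ$ of $K\cap E$, obtaining $V\subset E$ of codimension $k''$ in $E$. By duality, $L=\mathrm{Proj}_V(K\cap E)$ satisfies
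$$d(L)\le\frac{C\,w(K)\,w(K^\circ)}{\sqrt{k'k''}}\le C(\varepsilon)\,n^{1/(2r)}\log^3n.$$

Apply Lemma 5 with $a=1$, $\ell=\lceil k'/h\rceil$ and $m=k'-3\ell$. The body $Q=\{(y,u)\in\Gamma:\sigma(u)\le1\}\subset\mathbb R^{k'}$ has at most $Ck'$ facets. Its projection $B$ onto the coordinates $y$ satisfies $d(B)\le C_0\sqrt h$.

As the first step of a chain take $(K\cap E)\times Q$. It has the projection $L\times B$, whose codimension is
$$k''+3\ell\le\min\big(2k',2n^{1-1/r}\big)\le(h/7)^{r-1}.$$
Lemma 7, with all $a_j=1$, completes the chain in at most $r-1$ further steps. The total size is at most $Ck'\le\varepsilon n$, and Lemma 1 applies. $\square$

So far the operations depend on $K$, and the final ellipsoid is not prescribed. Both restrictions can be removed for bodies in $M$-position, at the price of doubling the number of rounds. The tool is the following statement.

**Theorem 10** *Let $W\subset\mathbb R^n$ be a subspace of dimension $k\ge1$. There is a sequence of at most $Ck$ operations, in at most $2\tau(k)+4$ rounds and depending only on $W$, with the following property. For every $d\ge1$, it transforms every convex body $K$ with $D\subset K\subset dD+W$ into a body $K'$ with*
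$$\tfrac12D\subset K'\subset CdD.$$

**Proof:** Fix an orthonormal basis of $W$. For bounded $k$ it suffices to restrict the corresponding coordinates to $[-1,1]$. So let $k$ be large, and put
$$s=\tau(k),\qquad m_i=\Big\lceil\frac k{8\,i!}\Big\rceil\ \ (1\le i\le s),\qquad\ell=m_1+\dots+m_s,\qquad m_0=k-\ell.$$
Then $m_s=1$, $m_0\ge2\ell$ and $m_{i-1}\le(i+7)m_i$. Split $W$ into coordinate subspaces $W_0,\dots,W_s$ of dimensions $m_0,\dots,m_s$, and write $x_i$ for the component of $x$ in $W_i$. Split $x_{i-1}$ into $m_i$ blocks $x_{i-1}^{(b)}$ of size at most $i+7$. On each block take $\nu$ from (3), with $h=1$.

To *open* a coordinate subspace $U$ will mean to add the points $\pm2k^2e$ for all its basis vectors $e$. Perform the following operations.

(a) Open $W$. Writing $t=(x_1,\dots,x_s)\in\mathbb R^\ell$, cut by
$$|\langle t,v_b\rangle|\le x_{0,b}+\frac1k\quad(b\le2\ell),\qquad\sum_{b\le2\ell}x_{0,b}\le1.$$

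(b) For $i=1,\dots,s$ in turn, open $W_{i-1}$ and cut by $\nu(x_{i-1}^{(b)})\le x_{i,b}+1/k$ for $b\le m_i$.

(c) Open $W_s$ and cut by $|x_s|\le1$.

The number of operations is at most $Ck+\sum_im_i5^{i+7}\le C'k$. The origin remains an interior point throughout.

Opening $U$ sends a body $M\ni0$ into $M+U$. So a point $x\in K'$ can be traced backwards to a point of $K$. The trace satisfies each cut at the corresponding stage, and at each opening only its component in the opened subspace changes. In this way $x_s,\dots,x_1$ are replaced in turn by vectors $t_s,\dots,t_1$, and (b) gives
$$|x_{i-1}^{(b)}|\le2(t_{i,b}+1/k).$$
By (a) and (2), $|(t_1,\dots,t_s)|\le C$. Together with (c), this gives $|\mathrm{Proj}_Wx|\le C$. The component of $x$ orthogonal to $W$ never changes, so its norm is at most $d$. Thus $K'\subset CdD$.

Conversely, let $x\in D$. Construct a backward trace by replacing $x_i$ with $t_i=(\nu(x_{i-1}^{(b)}))_b$, for $i=s,\dots,1$. Then replace $x_0$ with $(|\langle t,v_b\rangle|)_b$, completed by zeros, and finally replace the whole component in $W$ with $0$. All cuts are satisfied, and the trace ends in $D\subset K$.

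Each replacement has $\ell_1$-norm at most $2k$. If $y\in M$ and $u\in U$ has $\ell_1$-norm at most $2k$, then $(1-1/k)(y+u)$ belongs to the body obtained from $M$ by opening $U$. The half-spaces used contain $0$, so shrinking a point preserves the cuts. Following the trace forwards, we obtain $(1-1/k)^{s+2}x\in K'$, and hence $x/2\in K'$. $\square$

Below, $N(K,D)$ is the least number of translates of $D$ needed to cover $K$.

**Corollary 11** *Let $0<\varepsilon<1$ and $\beta>0$. There is a random sequence of at most $\varepsilon n$ operations, in at most $(2+o(1))\log n/\log\log n$ rounds, whose law depends only on $n,\varepsilon,\beta$, with the following property. Let $K$ be a convex body with $0$ in its interior and with the same volume as $D$, such that $N(K,D)\le e^{\beta n}$ and $N(K^\circ,D)\le e^{\beta n}$. Then, with probability at least $1-2e^{-c'n}$, the resulting body satisfies*
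$$c'D\subset K'\subset C'D,$$
*where $c',C'>0$ depend only on $\varepsilon$ and $\beta$.*

**Proof:** Let $k=\lfloor c\varepsilon n\rfloor$ with $c$ small. We may assume $k\ge1$, since otherwise the statement is empty for small $c'$. We use Theorem 7 of [M-P2] with Gaussian vectors. It provides $2k$ random cuts, followed by $2k$ random points $\pm y_1,\dots,\pm y_k$, chosen independently of $K$. With the stated probability, their result lies between $\lambda\mathcal B$ and $\lambda'\mathcal B$. Here $\mathcal B=\operatorname{conv}(D,\pm y_1,\dots,\pm y_k)$, and $\lambda,\lambda'>0$ depend only on $\varepsilon$ and $\beta$.

This body contains $\lambda D$ and is contained in $\lambda'D+W$, where $W$ is the span of the $y_i$. It remains to apply the operations of Theorem 10, dilated by $\lambda$. $\square$

**Remark:** The constructions above pass through non-symmetric bodies even when $K$ is symmetric, because of the one-sided constraints $\nu(y_i)\le t_i$. Theorem 4 also applies when only symmetric slabs and pairs of opposite points are used. We do not know whether it is sharp for that restricted class of operations.
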